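# NEAR-IDEAL CUTS AND TIGHT APPROXIMATION FOR Γ-ROBUST KNAPSACK INTERDICTION WITH UNCERTAIN NON-NEGATIVE PROFITS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Beck, Ljubić, and Schmidt reformulate interdiction problems with a monotone Γ-robust follower by means of interdiction cuts. These cuts are exact at binary points, but we show that they can miss the convex hull of the epigraph of the follower's value function by a factor linear in the number of items. We close this gap for followers with one knapsack constraint, bounded integer variables, and uncertain profits that stay non-negative. For every fixed $\varepsilon>0$, a polynomial-time algorithm either cuts off a given point or proves that its $(1+\varepsilon)$-multiple lies in the dominant of the convex hull. If the leader has a single budget, we obtain a $(1+\varepsilon)$-approximation that uses at most $1+\varepsilon$ times the budget. Without extra budget, we obtain the ratio $(1+\varepsilon)(1+\sigma)$, where $\sigma$ is the largest ratio of deviation to worst-case profit, divided by $\Gamma+1$, and is assumed to be finite. For every fixed rational $\sigma>0$, the ratio $1+\sigma$ is NP-hard to achieve. In all these statements, Γ is part of the input.

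*Key words and phrases.* Bilevel optimization, Robust optimization, Knapsack interdiction, Separation, Approximation schemes.

## 1. INTRODUCTION

In an interdiction problem, a leader removes items in order to limit what a follower can gain from the remaining ones. If the follower does not know the profits exactly, he may protect himself against at most Γ adverse deviations, as proposed by Bertsimas and Sim (2003). This leads to the problem

$$\min_{x,\eta}\ \eta\quad\text{s.t.}\quad x\in X\subseteq\{0,1\}^n,\quad \eta\ge\Phi(x):=\max_{y\in Y(x)}f(y),\tag{1}$$

where

$$f(y)=d^\top y-\max_{S\subseteq[n],\,|S|\le\Gamma}\sum_{i\in S}\Delta_iy_i,\qquad Y(x)=\{y\in\mathbb Z^n_+: Wy\le C,\ y_i\le u_i(1-x_i),\ i\in[n]\}.$$

All data are non-negative integers in binary encoding, and $\Gamma\le n$. We call $a_i:=d_i-\Delta_i$ the *worst-case profit* of item $i$.

Theorem 2 of Beck, Ljubić, and Schmidt (2023), which extends work of Fischetti et al. (2019), states that $\eta\ge\Phi(x)$ may be replaced with the interdiction cuts

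$$\eta\ge\sum_{i=1}^n d_i\hat y_i(1-x_i)-\Gamma\hat\theta-\sum_{i=1}^n\hat z_i,\tag{2}$$

where $\hat y\in Y(0)$, $(\hat z,\hat\theta)\ge0$, and $\hat z_i+\hat\theta\ge\Delta_i\hat y_i$ for all $i$. The same theorem gives a multi-follower family of cuts for binary followers, and their Theorems 4 and 5 lift both families. These results do not bound the strength of the cuts at fractional points. We give such a guarantee for the main application of that paper, under the following two assumptions.

**Assumption 1.** *The system $Wy\le C$ is a single knapsack constraint $w^\top y\le C$.*

**Assumption 2.** *Profits cannot become negative, i.e., $\Delta_i\le d_i$ for all $i\in[n]$.*

Nominal knapsack interdiction is $\Sigma_2^p$-complete and strongly NP-hard (Caprara et al. 2014). Chen et al. (2022) give a polynomial-time approximation scheme (PTAS) for it, even with a fixed number of budgets for the leader. Weninger (2026) gives a faster $(2+\varepsilon)$-approximation and reports that Sun and Li claim a PTAS for the nominal problem with bounded integer variables.

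For the robust problem with a binary follower, the number of follower sub-problems can be roughly halved using a result of Lee and Kwon (2014). Beck, Ljubić, and Schmidt (2026) obtain lower and upper bounds by solving linearly many nominal bilevel problems; see also the summary in Beck (2026). The nominal approximation schemes do not carry over by treating the sub-problems one at a time, because a single $x$ must be good against all of them. Ignoring the deviations only guarantees a ratio close to $1+\max_i\Delta_i/a_i$. We are not aware of an earlier approximation scheme for the robust problem, or of a polynomial-time separation method with a $(1+\varepsilon)$-guarantee relative to its convex hull.

This paper makes three contributions. First, we show that the cuts of Beck, Ljubić, and Schmidt (2023), including the lifted ones, can miss the convex hull by a factor $\Omega(n)$. Under Assumptions 1 and 2, Theorem 1 reduces this factor to $1+\varepsilon$ with cuts that are found in polynomial time for fixed $\varepsilon$. Second, under the same assumptions and for one budget constraint, Theorem 2 gives a bicriteria approximation scheme, a ratio arbitrarily close to $1+\max_i\Delta_i/((\Gamma+1)a_i)$ without extra budget, and a PTAS for fixed Γ. Third, Theorem 4 shows that this ratio is best possible unless $\mathrm P=\mathrm{NP}$, and it explains why both assumptions are made.

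The main new tool is Lemma 3. We reduce the follower to $O(\log\Gamma)$ nominal followers, each of which needs a Lagrange multiplier. Guessing these multipliers independently takes quasi-polynomial time. We show that they can be guessed jointly from a list of polynomial size.

Section 2 discusses interdiction cuts and states the main results. Section 3 constructs linear certificates for upper bounds on Φ. In Section 4, we round their solutions and derive the algorithms. Section 5 contains the lower bounds, and Section 6 concludes.

## 2. INTERDICTION CUTS AND THE CONVEX HULL

### 2.1. Threshold Cuts

For a *threshold* $\theta\ge0$, let

$$\varphi_i^\theta(t)=a_it+\min\{\Delta_it,\theta\},\qquad f_\theta(y)=\sum_{i=1}^n\varphi_i^\theta(y_i)-\Gamma\theta .$$

Let $\theta(y)$ be the $(\Gamma+1)$st largest of the numbers $\Delta_iy_i$, or zero if there are at most Γ items. The first statement below is the dual representation of Bertsimas and Sim (2003); see Goetzmann et al. (2012) for its use with integer variables. Lemma 1 and Propositions 1 and 2 are proved in Appendix A.

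**Lemma 1.** *For $y\ge0$, we have $f(y)=\max_{\theta\ge0}f_\theta(y)=f_{\theta(y)}(y)$. Under Assumption 2, the following also holds.*

1. *If $0<\theta\le\theta(y)$, then $f_\theta(y)\ge\theta$ and $f(y)\le f_\theta(y)\,\theta(y)/\theta$.*
2. *For all $\theta\ge0$, we have $a^\top y\le f_\theta(y)+\Gamma\theta$. If $\theta\ge\theta(y)$, then $f(y)\le f_\theta(y)+\Gamma\theta$.*

As an elementary consequence, the two known families of basic cuts have a common strengthening. It needs neither of our assumptions.

**Proposition 1.** *In Problem (1), the constraint $\eta\ge\Phi(x)$ is equivalent to*

$$\eta\ge\sum_{i=1}^n\varphi_i^\theta(\hat y_i)(1-x_i)-\Gamma\theta\qquad\text{for all }\hat y\in Y(0),\ \theta\ge0.\tag{3}$$

*These cuts dominate (2) for $x\in[0,1]^n$. For binary followers, they include the multi-follower cuts (19) of Beck, Ljubić, and Schmidt (2023).*

We measure the strength of cuts against

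$$\mathcal E=\operatorname{conv}\{(x,\Phi(x)):x\in\{0,1\}^n\}+\mathbb R^{n+1}_+ .$$

Since Φ is non-increasing, the points of $\mathcal E$ with $x\le\mathbf 1$ form the convex hull of the epigraph of Φ. This is the strongest convex relaxation of $\eta\ge\Phi(x)$ that does not use $X$.

**Proposition 2.** *For every even $n\ge4$ and each statement below, there are an instance satisfying Assumptions 1 and 2 and a point $(x^*,\eta^*)\in[0,1]^n\times\mathbb R_+$ for which the statement holds. The point satisfies (3) and all inequalities in Theorems 2–5 of Beck, Ljubić, and Schmidt (2023).*

1. *If $(\alpha x^*,\beta\eta^*)\in\mathcal E$ for some $\beta$, then $\alpha>n/4$.*
2. *We have $\Delta=0$, and $(x^*,\beta\eta^*)\in\mathcal E$ implies $\beta\ge n/2$.*

### 2.2. Main Results

Let $\sigma$ be the smallest non-negative number with

$$\Delta_i\le\sigma\,(\Gamma+1)\,a_i\qquad\text{for all }i\in[n],$$

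and let $\sigma=\infty$ if there is none. For a fixed $\varepsilon>0$, we consider three cases.

| Case | Additional condition | $\alpha$ | $\beta$ |
|---|---|---|---|
| (a) | none | $1+\varepsilon$ | $1+\varepsilon$ |
| (b) | $\sigma<\infty$ | $1$ | $(1+\varepsilon)(1+\sigma)$ |
| (c) | Γ is fixed | $1$ | $1+\varepsilon$ |

In Cases (a) and (b), Γ is part of the input, and the degree of the running time depends only on $\varepsilon$.

**Theorem 1.** *Suppose that Assumptions 1 and 2 hold and fix $\varepsilon>0$. In each of the Cases (a)–(c), there is a polynomial-time algorithm that, given $(x^*,\eta^*)\in\mathbb Q_+^{n+1}$, does one of the following.*

1. *It returns an inequality that is valid for $\mathcal E$ and violated by $(x^*,\eta^*)$.*
2. *It proves $(\alpha x^*,\beta\eta^*)\in\mathcal E$ by returning a convex combination of points $(x,\eta)$ with $x\in\{0,1\}^n$ and $\eta\ge\Phi(x)$ that is componentwise at most $(\alpha x^*,\beta\eta^*)$.*

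These cuts are valid for every $X$. Adding them to (2) or (3) therefore keeps the reformulation exact.

**Theorem 2.** *Suppose that Assumptions 1 and 2 hold and fix $\varepsilon>0$. Let $X=\{x\in\{0,1\}^n:v^\top x\le B\}$ with rational $v\ge0$ and $B\ge0$, and let $\mathrm{OPT}$ be the optimal value of (1). In each of the Cases (a)–(c), one can compute in polynomial time a binary $x$ with*

$$v^\top x\le\alpha B\qquad\text{and}\qquad\Phi(x)\le\beta\,\mathrm{OPT}.$$

**Corollary 1.** *Fix $\varepsilon>0$ and a function $\kappa:\mathbb Z_+\to\mathbb R_+$ with $\kappa(\Gamma)=o(\Gamma)$. For instances that satisfy Assumptions 1 and 2 and $\Delta_i\le\kappa(\Gamma)a_i$ for all $i$, Theorems 1 and 2 hold with $\alpha=1$ and $\beta=1+\varepsilon$.*

*Proof.* As $\Gamma\to\infty$, the bound $\kappa(\Gamma)/(\Gamma+1)$ on $\sigma$ tends to zero. Use Case (b), with a smaller $\varepsilon$, if Γ exceeds a suitable constant. Otherwise, use Case (c). $\square$

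In particular, there is a PTAS if every deviation is at most a fixed fraction, less than one, of the nominal profit. Both theorems follow from the next one.

**Theorem 3.** *Suppose that Assumptions 1 and 2 hold and fix $\varepsilon>0$. In each of the Cases (a)–(c), given $v\in\mathbb Q^n_+$ and a rational $T>0$, one can compute in polynomial time a binary $x$ with*

$$\Phi(x)\le\beta T\qquad\text{and}\qquad v^\top x\le\alpha\min\{v^\top x':x'\in\{0,1\}^n,\ \Phi(x')\le T\}.\tag{4}$$

## 3. LINEAR CERTIFICATES FOR Γ-ROBUST KNAPSACK FOLLOWERS

Assumptions 1 and 2 hold throughout Sections 3 and 4. We take $1/\varepsilon$ to be an integer that is at least 20. It suffices to prove all guarantees with $1+O(\varepsilon)$ in place of $1+\varepsilon$. A *constant* may depend on $\varepsilon$ and, in Case (c), on Γ. A *list* is always computable in polynomial time and thus has polynomial size.

### 3.1. Preprocessing and Large Units

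We prepare the instance of Theorem 3 in four steps.

1. Decrease $u_i$ to $\lfloor C/w_i\rfloor$ if $w_iu_i>C$. Delete the items with $u_i=0$, setting $x_i=0$. Replace $C$ with $C+1/2$, which does not change $Y(x)$.
2. Scale $a$ and $\Delta$ so that $T=1$.
3. Set $x_i=1$ for the items with $a_iu_i>1$ and delete them. Every $x$ with $\Phi(x)\le1$ interdicts them, since $f(y)\ge a^\top y$.
4. If $w_i>0$, round $a_i$ down to a multiple of $\varepsilon w_i/C$ and keep $\Delta_i$. For every feasible $y$, this lowers $a^\top y$ and $f(y)$ by at most $\varepsilon$.

We now work with the modified data and with the vector $s=\mathbf 1-x$ of surviving items. We call $y$ *feasible for* $s$ if $y\in Y(\mathbf 1-s)$. A binary $s$ is *safe* if $\Phi(\mathbf 1-s)\le1$. A minimizer in (4) yields a safe vector, which we denote by $s^\circ$.

Let $\delta\in(0,\varepsilon^3/8]$ be a rational constant, to be chosen in Section 4. We use the thresholds

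$$\theta_j=\varepsilon^{-1}(1+\varepsilon)^{-j},\qquad j=0,\dots,J,$$

where $J$ is the first index with $\theta_J\le\delta/(\Gamma+1)$. The index $j$ is *high* if $\theta_j>\delta$ and *low* otherwise. There are $O(\varepsilon^{-1}\log(1/\delta))$ high indices. For constant $\varepsilon$ and $\delta$, we have $J=O(\log(\Gamma+2))$ and $1/\theta_J=O(\Gamma+1)$.

For given $j$, we split item $i$ into $u_i$ *$j$-units* of weight $w_i$ with the profits $\varphi_i^{\theta_j}(t)-\varphi_i^{\theta_j}(t-1)$, $t\in[u_i]$. These profits are non-increasing in $t$, lie in $[a_i,a_i+\theta_j]$, and sum to at most $1+\theta_j$. They take at most three values, so that units can be stored by multiplicity. A *packing* is a set of units of total weight at most $C$. The best packing of surviving $j$-units has profit $\Gamma\theta_j+\max_y f_{\theta_j}(y)$, where $y$ ranges over the vectors feasible for $s$.

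For any collection of units, let $K(s,c)$ be the largest profit of a set of surviving units of weight at most $c\ge0$. Let $\psi_i(\lambda)$ be the sum of $(p-\lambda w_i)^+$ over the profits $p$ of the units of item $i$ in the collection. If all profits are at most $\bar p$, then

$$K(s,c)\le\min_{\lambda\ge0}\Big\{\lambda c+\sum_i s_i\psi_i(\lambda)\Big\}\le K(s,c)+\bar p.\tag{5}$$

Indeed, the middle term is the dual of the linear relaxation, which has an optimal solution with at most one fractional unit. The minimum is attained at zero or at a ratio $p/w_i$ with $w_i>0$. Weninger (2026) uses this bound for nominal interdiction.

Units of large profit are handled by guessing the lightest survivors. This argument is adapted from Section 3.2 of Chen et al. (2022).

**Lemma 2.** *Let $P$ be a constant positive integer and consider a collection of units with profits in $(\varepsilon,P]$. There is a list of tuples $(D,c_0,\dots,c_L)$ with $D\subseteq[n]$, $L\le P/\varepsilon$, and $0<c_\ell\le C$ that has the following properties.*

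1. *For every tuple and every packing of units of items in $D$, there is an $\ell$ such that the packing has profit at most $(\ell+2)\varepsilon$ and weight at least $C-c_\ell$.*
2. *If $s$ is binary and $K(s,C)\le P$, then some tuple satisfies $\operatorname{supp}(s)\subseteq D$ and $K(s,C-c_\ell)\ge\ell\varepsilon$ for all $\ell$.*

*Proof.* Let $N=P/\varepsilon$. Divide the units into constantly many classes according to $\lfloor pN/\varepsilon\rfloor$. Order each class by non-decreasing weight, breaking ties in a fixed way. The *core* of a set of items consists of its first $N$ units in each class, or of all its units in that class if there are fewer.

Enumerate all item sets $G$ whose size is at most $N$ times the number of classes. Keep $G$ if every packing within its core has profit at most $P$. Let $D$ consist of all $i$ such that $G\cup\{i\}$ has the same core as $G$. Then $D$ has this core as well. Let $L$ be the largest integer such that some core packing has profit at least $L\varepsilon$. Define $C-c_\ell$ as the least weight of a core packing with profit at least $\ell\varepsilon$. Weights are integers, so $c_\ell\ge1/2$. Cores have constant size, so all of this takes polynomial time.

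Take a packing from $D$ with at most $N$ units. In each class, replace its units with equally many first units of the core. The weight does not increase, and the profit decreases by at most $\varepsilon$. If the packing had exactly $N$ units, the new profit would exceed $P$. Thus, every packing from $D$ has fewer than $N$ units, and the replacement always applies. If $p'$ is the new profit, then $\ell=\lfloor p'/\varepsilon\rfloor$ proves Part 1. For Part 2, let $G$ be the set of items that own a unit of the core of $\operatorname{supp}(s)$. $\square$

### 3.2. Low Thresholds

The next lemma allows us to guess the multipliers for all low thresholds at once.

**Lemma 3.** *There is a list of non-negative integer sequences $(\mu_j)_{j\text{ low}}$ with the following property. Let $g_j:\mathbb R_+\to\mathbb R$, $j$ low, be continuous convex functions such that*

- *$g_j(\mu)-\mu$ is non-negative and non-increasing in $\mu$,*
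- *$g_j\le g_{j+1}$ for $j<J$, and*
- *$\min g_j\le\Gamma+2/\theta_j$.*

*Then some sequence of the list satisfies $g_j(\mu_j)\le\max\{\Gamma,\min g_j\}+\varepsilon/\theta_j$ for all low $j$.*

*Proof.* Let $U=\Gamma+3/\theta_J$ and $Q=6/\varepsilon$. The set

$$I_j=\{\mu\ge0:g_j(\mu)\le\min g_j+\varepsilon/\theta_j\}$$

is a closed interval contained in $[0,U]$. Since $g_j$ increases with slope at most one, its length is at least $\varepsilon/\theta_j\ge1$. Let $j^*$ be the first low index with $\min g_{j^*}\ge\Gamma$, or $J+1$ if there is none.

If there are low indices $j<j^*$, round a minimizer of $g_{j^*-1}$ up to an integer $\mu'\le\Gamma$ and use $\mu_j=\mu'$ for all of them. Then

$$g_j(\mu')\le g_{j^*-1}(\mu')\le\Gamma+1\le\Gamma+\varepsilon/\theta_j .$$

For $j\ge j^*$, let $h_j\ge1$ be the largest power of two that does not exceed the length of $I_j$. Choose a multiple $\mu_j\in I_j$ of $h_j$. This sequence has the required quality. It remains to place it in a short list that does not depend on the functions.

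Let $j^*\le j<J$ and let $\bar\mu$ minimize $g_j$. Every $\mu\in I_{j+1}$ satisfies

$$g_j(\mu)\le g_{j+1}(\mu)\le\Gamma+\frac{(2+\varepsilon)(1+\varepsilon)}{\theta_j}\le g_j(\bar\mu)+\frac3{\theta_j}.$$

By convexity, $\bar\mu+(\varepsilon/3)(\mu-\bar\mu)\in I_j$. Hence, both $I_j$ and $I_{j+1}$ lie in the interval $\bar\mu+(3/\varepsilon)(I_j-\bar\mu)$, whose length is at most $Qh_j$. It follows that

$$h_{j+1}\le Qh_j\qquad\text{and}\qquad|\mu_{j+1}-\mu_j|\le Qh_j.\tag{6}$$

Consider pairs $(h,\mu)$ in which $h\ge1$ is a power of two and $\mu\ge0$ is a multiple of $h$. We claim that such a pair has at most $(6Q^2)^th^2$ continuations by $t$ further pairs that obey (6). This is clear for $t=0$. For each next scale $h'\le Qh$, there are at most $2Qh/h'+1\le3Qh/h'$ choices of the next point. By induction, the number of continuations is at most

$$\sum_{h'\le Qh}\frac{3Qh}{h'}(6Q^2)^{t-1}(h')^2\le3Qh\cdot2Qh\cdot(6Q^2)^{t-1}=(6Q^2)^th^2,$$

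where the sum runs over powers of two.

We enumerate $j^*$, the integers $\mu',h_{j^*},\mu_{j^*}\in[0,U]$, and all continuations. This gives at most $(J+2)(U+1)^5(6Q^2)^J$ sequences. The number is polynomial because $U=O(\Gamma+1)$ and $J=O(\log(\Gamma+2))$. $\square$

The resulting certificates have logarithmically many inequalities. To round them later, we write their coefficient matrix as a part of constant rank plus a part with decaying rows.

**Lemma 4.** *There is a list of systems, each consisting of fixings $s_i=0$, at most $5/\varepsilon$ vectors $m^k\in[0,1]^n$, and inequalities*

$$\Big(\sum_k\gamma_{rk}m^k+e^r\Big)^{\!\top}s\le\zeta_r,\qquad r=1,2,\dots,\tag{7}$$

*with $\gamma_{rk}\in[0,1]$ and $0\le e^r_i\le\min\{\delta,\varepsilon/(4r)\}$, such that the following holds.*

1. *Every safe $s$ satisfies one of the systems.*
2. *Suppose that a binary $s$ respects the fixings of a system and violates none of its inequalities by more than $3\varepsilon$. Then $f_{\theta_j}(y)\le1+10\varepsilon$ for all low $j$ and all $y$ feasible for $s$.*

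*Proof.* Call item $i$ large if $a_i>\varepsilon$ and small otherwise. Split each large item into $u_i$ units of profit $a_i$ and apply Lemma 2 with $P=1$. Let $K_j$ and $\psi_{ij}$ refer to the $j$-units of the small items. For low $j$, their profits are at most $2\varepsilon$. For a small item,

$$\psi_{ij}(\lambda)=\max_{t\in\{0,\dots,u_i\}}\{a_it+\min\{\Delta_it,\theta_j\}-\lambda w_it\}=a_iu_i\gamma_i(\lambda)+e_{ij}(\lambda),\tag{8}$$

where $0\le e_{ij}(\lambda)\le\theta_j$ and $\gamma_i(\lambda)=(1-\lambda w_i/a_i)^+$. Here, we put $\gamma_i=1$ if $w_i=0$, and $\gamma_i=0$ if $a_i=0<w_i$. Sort the small items by non-increasing ratio $a_i/w_i$, read as $\infty$ if $w_i=0$. For every $\lambda\ge0$, the numbers $\gamma_i(\lambda)\in[0,1]$ are non-increasing in this order.

*Construction.* We enumerate

- a tuple $(D,c_0,\dots,c_L)$ from Lemma 2,
- a sequence $(\mu_{\ell j})_j$ from Lemma 3 for each $\ell\le L$, and
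- a partition of the sorted small items into at most $5/\varepsilon$ consecutive blocks.

Put $\lambda_{\ell j}=\theta_j\mu_{\ell j}/c_\ell$. Let $\bar\psi_{ij}\ge\psi_{ij}$ arise from the right-hand side of (8) by replacing $\gamma_i(\lambda)$ with its maximum over the block of $i$. The system consists of $s_i=0$ for $i\notin D$ and

$$\lambda_{\ell j}c_\ell+\sum_{i\text{ small}}s_i\bar\psi_{ij}(\lambda_{\ell j})\le\Gamma\theta_j+1-\ell\varepsilon+4\varepsilon\qquad(0\le\ell\le L,\ j\text{ low}).\tag{9}$$

This has the form (7) if $m^k$ has the entries $a_iu_i$ on block $k$ and zeros elsewhere. Number the inequalities by increasing $j$. If $j$ is the $t$th low index, its inequalities have numbers $r\le2t/\varepsilon$, and

$$\theta_j\le\delta(1+\varepsilon)^{1-t}\le\delta/(\varepsilon t).$$

Thus, $r\theta_j\le2\delta/\varepsilon^2\le\varepsilon/4$, which gives the bound on $e^r$.

*Part 1.* Let $s$ be safe. Since $a^\top y\le1$ for all $y$ feasible for $s$, Part 2 of Lemma 2 provides a tuple. Fix $\ell$. Combining large and small items shows that $\ell\varepsilon+K_j(s,c_\ell)\le1+\Gamma\theta_j$. Define

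$$g_j(\mu)=\mu+\sum_{i\text{ small}}s_i\max_{t\in\{0,\dots,u_i\}}\Big\{\frac{a_it}{\theta_j}+\min\Big\{\frac{\Delta_it}{\theta_j},1\Big\}-\frac{\mu w_it}{c_\ell}\Big\}.$$

This is the function minimized in (5), evaluated at $\lambda=\theta_j\mu/c_\ell$ and divided by $\theta_j$. Hence,

$$\min g_j\le\Gamma+(1-\ell\varepsilon+2\varepsilon)/\theta_j,\qquad\text{where }0\le1-\ell\varepsilon+2\varepsilon\le2 .$$

Moreover, $g_j\le g_{j+1}$ because $a\ge0$ and $\theta_j$ decreases. The other conditions of Lemma 3 are immediate. Thus, some listed sequence satisfies (9) with $\psi_{ij}$ in place of $\bar\psi_{ij}$ and with $3\varepsilon$ in place of $4\varepsilon$.

It remains to choose blocks so that passing to $\bar\psi_{ij}$ costs at most $\varepsilon$. Call $a_iu_is_i$ the mass of item $i$. The surviving items with ratio above $2/C$ satisfy $\sum w_iu_i\le C$. Otherwise, since each $w_iu_i\le C$, some of them would have total weight in $[C/2,C]$ and worst-case profit above one. Their total mass is therefore at most one.

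Cut the small items with ratio above $2/C$ by alternately taking a longest, possibly empty, run of mass at most $\varepsilon$ and a single item. Each such pair has mass above $\varepsilon$, so at most $2/\varepsilon+1$ blocks arise. By Step 4 of the preprocessing, the other small items have at most $2/\varepsilon+1$ distinct ratios. We use one block for each ratio.

Now every block has a constant ratio or mass at most $\varepsilon$. Blocks of the first kind cause no error. By monotonicity, the differences between the largest and the smallest $\gamma_i(\lambda)$ in a block sum to at most one over all blocks. The total error is thus at most $\varepsilon$.

*Part 2.* Let $y$ be feasible for $s$. By Lemma 2, there is an $\ell$ such that the large items contribute at most $(\ell+2)\varepsilon\le2$ to $a^\top y$ and leave a capacity of at most $c_\ell$. At most $2/\varepsilon$ large items are used. Their terms $\min\{\Delta_iy_i,\theta_j\}$ therefore sum to at most $2\delta/\varepsilon\le\varepsilon$. By (5) and (9), the small items contribute at most $\Gamma\theta_j+1-\ell\varepsilon+7\varepsilon$. Adding these bounds and subtracting $\Gamma\theta_j$ proves the claim. $\square$

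### 3.3. High Thresholds

We give two certificates for high thresholds. The first tolerates small violations and is used in Cases (b) and (c). Set

$$\chi=1,\ \ P=1+\varepsilon^{-2}\quad\text{in Case (b)},\qquad\chi=0,\ \ P=1+(\Gamma+1)/\varepsilon\quad\text{in Case (c)}.$$

**Lemma 5.** *Consider Case (b) or (c) and a high index $j$. There is a list of systems, each consisting of fixings $s_i=0$ and at most $P/\varepsilon+1$ inequalities $h^\top s\le\zeta$ with $h\in[0,1+1/\varepsilon]^n$, such that the following holds.*

1. *Every safe $s$ satisfies one of the systems.*
2. *Suppose that a binary $s$ respects the fixings of a system and violates none of its inequalities by more than $\varepsilon$. Then $f_{\theta_j}(y)\le1+\chi\theta_j+4\varepsilon$ for all $y$ feasible for $s$.*

*Proof.* In Case (b), call a $j$-unit large if its item has $a_i>\varepsilon$. In Case (c), call it large if its profit exceeds $\varepsilon$. Large units have profits in $(\varepsilon,P]$. The other units have profits at most $\varepsilon+\chi\theta_j$, and $\psi_i$ refers to these other units.

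Enumerate a tuple from Lemma 2 for the large units. For each $\ell$, enumerate one of the candidate minimizers $\lambda_\ell$ in (5). The system consists of $s_i=0$ for $i\notin D$ and

$$\lambda_\ell c_\ell+\sum_is_i\psi_i(\lambda_\ell)\le\Gamma\theta_j+1-\ell\varepsilon+\varepsilon+\chi\theta_j\qquad(0\le\ell\le L).$$

Let $s$ be safe. Every packing of surviving $j$-units has profit at most $1+\Gamma\theta_j$, which is at most $P$ in Case (c). In Case (b), a packing of surviving large units has worst-case profit at most one and hence at most $1/\varepsilon$ units. Its profit is at most $1+\theta_j/\varepsilon\le P$.

Thus, Part 2 of Lemma 2 applies. For its tuple, the other units yield at most $1+\Gamma\theta_j-\ell\varepsilon$ within the capacity $c_\ell$. The second inequality in (5) now gives Part 1. Part 2 follows by adding the bounds from Part 1 of Lemma 2 and from the first inequality in (5). $\square$

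In Case (a), the loss of $\theta_j$ must be avoided, although the follower may pack an unbounded number of items of large profit. We do so by prescribing how many items of each kind he takes.

**Lemma 6.** *Let $j$ be high and let $\theta=\theta_j$. There is a list of systems, each consisting of a constant number of inequalities $h^\top s\le\zeta$ with $h\ge0$, such that the following holds.*

1. *Every safe $s$ satisfies one of the systems.*
2. *If a binary $s$ satisfies one of the systems, then $f_\theta(y)\le1+5\varepsilon$ for all $y$ feasible for $s$ with $\theta(y)\ge\theta$ and $a^\top y\le2$.*

*Proof.* Let $b_i(t)=1$ if $\Delta_it\ge\theta$ and $b_i(t)=0$ otherwise. With $q_i(t)=a_it+(1-b_i(t))\Delta_it\ge0$, we have

$$f_\theta(y)=\sum_iq_i(y_i)+\theta\Big(\sum_ib_i(y_i)-\Gamma\Big).\tag{10}$$

*Options and patterns.* Put $M=3+1/\varepsilon$. Among the $t\in\{0,\dots,u_i\}$ with $q_i(t)\le M$, keep the smallest one for each value of the pair $(b_i(t),\lfloor nq_i(t)/\varepsilon\rfloor)$. These are the *options* of item $i$, and they include $t=0$. They can be listed in polynomial time, because $q_i$ is linear and non-decreasing on each of the at most two ranges on which $b_i$ is constant.

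The *type* $\tau(i,t)$ of an option is the pair $(b_i(t),k)$, where $k\ge0$ is the smallest integer with $q_i(t)\le\varepsilon(1+\varepsilon)^k$. A *pattern* assigns an integer $\nu_\tau\ge0$ to each type $\tau\ne(0,0)$, subject to two conditions:

- the entries with $k\ge1$ sum to at most $M/\varepsilon$;
- the sum $\bar\nu$ of the entries with $b=1$ lies in $[\Gamma,\Gamma+M/\theta]$.

Since $\theta>\delta$, the numbers of types and of patterns are bounded by a constant. For a pattern $\nu$ and a binary $s$, consider the following system in variables $z_{it}\ge0$, one for each option:

$$\sum_tz_{it}=s_i\quad(i\in[n]),\qquad\sum_{\tau(i,t)=\tau}z_{it}=\nu_\tau\quad(\tau\ne(0,0)),\tag{11a}$$

$$\sum_{i,t}w_it\,z_{it}\le C,\qquad q(z):=\sum_{i,t}q_i(t)z_{it}\ge q_\nu:=1+4\varepsilon-\theta(\bar\nu-\Gamma).\tag{11b}$$

*If $s$ is safe, then (11) is infeasible.* Suppose that it is feasible. Equations (11a) also fix the total of type $(0,0)$ to an integer. They thus define a transportation polytope on the bipartite multigraph whose nodes are the items and types and whose edges are the options. Its vertices are binary, and adjacent vertices differ along one simple alternating cycle.

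Maximize $q$ over this polytope subject to the capacity constraint. Some maximizer lies on a segment between equal or adjacent vertices $z'$ and $z''$, where $z'$ satisfies the capacity constraint. (Berger et al. (2011) use adjacency in a similar way for budgeted matching.) The vertex $z'$ encodes a vector feasible for $s$. By (10),

$$q(z')\le1-\theta(\bar\nu-\Gamma)\le1 .$$

The cycle exchanges at most one option of each type for another option of that type. For each of the two types with $k=0$, this gains at most $\varepsilon$. For every other type, it gains at most $\varepsilon$ times the $q$-value of the removed option. Hence, $q(z'')\le q(z')+3\varepsilon<q_\nu$, a contradiction.

*Linear certificates.* By Farkas' lemma, (11) is infeasible if and only if

$$\sum_is_i\max_t\{\omega q_i(t)-\lambda w_it-\pi_{\tau(i,t)}\}<\omega q_\nu-\lambda C-\sum_{\tau\ne(0,0)}\pi_\tau\nu_\tau\tag{12}$$

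for some $\omega,\lambda\in[0,1]$ and $\pi_\tau\in[-1,1]$ with $\pi_{(0,0)}=0$. The maxima run over options and are non-negative because of $t=0$.

Subdivide this box of multipliers by the hyperplanes on which two options of one item tie. The subdivision does not depend on $s$. It has polynomially many vertices, since the dimension is constant. The difference of the two sides of (12) is linear on each cell. Thus, if (12) holds for some multipliers, it holds at a vertex.

Our list contains one system for every choice of one vertex per pattern, consisting of the corresponding inequalities (12). We scale each inequality to integer data and replace "$<\zeta$" with "$\le\zeta-1$", which is equivalent for binary $s$. This proves Part 1.

*Part 2.* Suppose that $y$ satisfies the conditions and $f_\theta(y)>1+5\varepsilon$. Since $\theta(y)\ge\theta$, we can mark Γ items with $b_i(y_i)=1$. Set the unmarked entries of $y$ to zero one at a time, and stop as soon as $f_\theta(y)\le M$, possibly at once. This must happen, because $f_\theta(y)=a^\top y\le2$ once only marked entries remain.

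Each step lowers $f_\theta$ by at most $1+\theta\le M-2$. We therefore stop with $1+5\varepsilon<f_\theta(y)\le M$ and $\sum_ib_i(y_i)\ge\Gamma$. By (10), $\sum_iq_i(y_i)\le M$ and $\sum_ib_i(y_i)\le\Gamma+M/\theta$.

Now replace every $y_i$ with the option that represents it. This preserves $b_i(y_i)$, increases neither the weight nor any $q_i(y_i)$, and lowers $f_\theta$ by at most $\varepsilon$. The type counts form a pattern for which (11) is feasible. This contradicts (12). $\square$

## 4. ROUNDING AND SEPARATION

### 4.1. Rounding the Certificates

We use the iterative method of Beck and Fiala (1981).

**Lemma 7.** *Let $s^*\in[0,1]^n$, $h^1,\dots,h^H$, and $e^1,e^2,\dots$ be finitely many rational vectors with $\|e^r\|_\infty\le\varepsilon/(4r)$. Let disjoint groups of items be given, possibly none, on each of which $s^*$ has an integer sum. One can compute in polynomial time a point $s'\in[0,1]^n$ with at most $4H$ fractional entries that keeps the integer entries, the group sums, and the values $(h^k)^\top s^*$, and that satisfies $|(e^r)^\top(s'-s^*)|\le\varepsilon$ for all $r$.*

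*Proof.* Suppose that the current point has $N>4H$ fractional entries. A group that contains one of them contains at least two. Thus, preserving the group sums, the products with all $h^k$, and the products with $e^r$ for $r\le N/4$ imposes at most $N/2+H+N/4<N$ equations on these entries. Move along a non-zero solution of the homogeneous system until another entry becomes an integer, and repeat.

The product with $e^r$ can change only after $N<4r$ holds. From then on, fewer than $4r$ entries change, each by at most one in total. $\square$

*Proof of Theorem 3.* We enumerate polynomially many linear programs, round an optimal solution of each feasible one, and return the cheapest result. Each program minimizes the cost $v^\top(\mathbf 1-s)$ over $s\in[0,1]^n$. It contains one system from Lemma 4 and one system for every high index. The latter come from Lemma 6 in Case (a) and from Lemma 5 otherwise.

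Call the vectors $m^k$ and the coefficient vectors of the high-index inequalities the *main vectors*. Let $H-1$ be the constant bound on their number given by the lemmas. We apply Lemma 7 to $v$, the main vectors, and the vectors $e^r$.

*Rounding in Case (a).* Let $\delta=\varepsilon^3/8$. As in Frieze and Clarke (1984), we also guess the most expensive items. Enumerate a set $E$ of at most $4H/\varepsilon$ items and fix $s_i=0$ on $E$. If $|E|<4H/\varepsilon$, fix $s_i=1$ for all other items. Otherwise, fix $s_i=1$ for all $i\notin E$ with $v_i>\min_{k\in E}v_k$.

Apply Lemma 7 without groups and round the remaining fractional entries down. All coefficients of the inequalities are non-negative. Hence, the result satisfies the systems from Lemma 6 and violates (7) by at most $\varepsilon$.

Consider the choice in which $E$ consists of the $4H/\varepsilon$ most expensive items interdicted by $s^\circ$, or of all of them if there are fewer. For suitable systems, $s^\circ$ is feasible. Every unfixed item then costs at most $\varepsilon/(4H)$ times the cost of $s^\circ$. The result thus costs at most $(1+\varepsilon)v^\top(\mathbf 1-s^\circ)$.

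*Rounding in Cases (b) and (c).* The number $P$ in Lemma 5 does not depend on $\delta$, so $H=O(\log(1/\delta))$ as $\delta\to0$. Fix $\delta\le\varepsilon^3/8$ with $4H\delta\le\varepsilon$, and let $\xi=\varepsilon^2/(20H)$.

Put two items into the same group if they have the same value $\lfloor h_i/\xi\rfloor$ for every main vector $h$. The entries of the main vectors lie in $[0,1+1/\varepsilon]$, so the number of groups is constant. We also enumerate an integer sum of $s$ on each group and add these equations to the linear program. For one of the choices, $s^\circ$ is feasible.

After applying Lemma 7, the fractional entries in each group sum to an integer. Set that many of them to one, choosing those with the largest $v_i$, and set the others to zero. The cost does not increase.

At most $4H$ entries change in this last step, and the changes sum to zero in each group. Hence, the product with a main vector changes by at most $4H\xi=\varepsilon^2/5$. The inequalities from Lemma 5 are violated by at most $\varepsilon$, and those in (7) by at most

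$$(5/\varepsilon)(\varepsilon^2/5)+\varepsilon+4H\delta\le3\varepsilon .$$

The cheapest result costs at most $v^\top(\mathbf 1-s^\circ)$.

*The follower's value.* Set $\chi=0$ in Case (a). Let $s$ be any of the rounded vectors and let $y$ be feasible for $s$. All fixings are respected. Lemma 4 gives $f_{\theta_J}(y)\le1+10\varepsilon$. Since $\Gamma\theta_J\le\varepsilon$, Lemma 1 yields $a^\top y\le1+11\varepsilon\le2$. If $\theta(y)\le\theta_J$, it also yields $f(y)\le1+11\varepsilon$.

Otherwise, let $\theta_j$ be the largest threshold of the grid with $\theta_j\le\theta(y)$. By Lemmas 4–6,

$$f_{\theta_j}(y)\le1+\chi\theta_j+10\varepsilon .$$

If $j\ge1$, then $\theta(y)\le(1+\varepsilon)\theta_j$, and Lemma 1 gives

$$f(y)\le(1+\varepsilon)(1+\chi\theta(y)+10\varepsilon).$$

If $j=0$, then $f_{\theta_0}(y)\ge\theta_0=1/\varepsilon$ forces $\chi=1$, and Lemma 1 gives

$$f(y)\le\varepsilon\,\theta(y)(1+1/\varepsilon+10\varepsilon)\le(1+2\varepsilon)\theta(y).$$

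In Case (b), the worst-case profit of $y$ before Step 4 of the preprocessing is at most $1+12\varepsilon$. Therefore,

$$(\Gamma+1)\theta(y)\le\sum_i\Delta_iy_i\le\sigma(\Gamma+1)(1+12\varepsilon).$$

Undoing Step 4 adds at most $\varepsilon$ to $f(y)$. We obtain $f(y)\le1+O(\varepsilon)$ in Cases (a) and (c), and $f(y)\le(1+O(\varepsilon))(1+\sigma)$ in Case (b). The implied constants are absolute. $\square$

### 4.2. Approximation and Separation

*Proof of Theorem 2.* Run the algorithm of Theorem 3 with $T=1/(2\beta)$. Since Φ is non-negative and integer-valued, its output has $\Phi(x)=0$, and we record $(x,0)$. Run it also with $T=(1+\varepsilon)^k$ for $k=0,1,\dots$, up to the first value $T\ge d^\top u$, and record $(x,\beta T)$ each time.

Rounding a positive value of Φ up to this grid loses a factor of at most $1+\varepsilon$. We absorb it into $\beta$ by starting with a smaller $\varepsilon$. Then, for every binary $x'$, some recorded pair satisfies

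$$v^\top x\le\alpha\,v^\top x'\qquad\text{and}\qquad\Phi(x)\le\eta\le\beta\,\Phi(x').\tag{13}$$

Among the recorded pairs with $v^\top x\le\alpha B$, return one with the smallest $\eta$. $\square$

The step from optimization to separation follows the idea of Carr and Vempala (2002). We use Theorem 6.4.1 of Grötschel et al. (1988). It states that, given a strong separation oracle for a rational polyhedron and a bound on the encoding length of each defining inequality, one can find a point of the polyhedron or assert that it is empty in oracle-polynomial time.

*Proof of Theorem 1.* The values $\eta$ recorded in the last proof do not depend on $v$. Let $Z$ be the finite set of points $(x/\alpha,\eta/\beta)$ in which $x$ is binary, $\eta$ is one of these values, and $\eta\ge\Phi(x)$. Each point of $Z$ has polynomial encoding length. By (13), for every rational $\pi=(v,\omega)\ge0$, we can compute in polynomial time a point $z(\pi)\in Z$ with

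$$\pi^\top z(\pi)\le\min_{p\in\mathcal E}\pi^\top p .$$

Let $p^*=(x^*,\eta^*)$ and apply the quoted algorithm to

$$\Pi=\{\pi\ge0:\pi^\top(z-p^*)\ge1\text{ for all }z\in Z\}.$$

If a query $\pi$ has a negative entry, return the violated sign constraint. Otherwise, compute $z(\pi)$. If $\pi^\top(z(\pi)-p^*)\ge1$, we stop, since $\pi^\top p\ge\pi^\top z(\pi)$ is valid for $\mathcal E$ and violated by $p^*$. If not, return the constraint of $z(\pi)$. If the algorithm ends with a point of Π, that point yields a cut in the same way.

In the remaining case, the algorithm asserts that Π is empty. Let $Z'\subseteq Z$ be the polynomially many points used. All answers were also correct for the polyhedron defined with $Z'$ in place of $Z$, so that this polyhedron is empty too. By Farkas' lemma, a convex combination of $Z'$ is componentwise at most $p^*$. We find it by linear programming and undo the scaling by $\alpha$ and $\beta$. $\square$

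## 5. LOWER BOUNDS

Parts 1 and 2 below concern the ratio in Case (b) and the extra budget in Case (a). Parts 3 and 4 concern the two assumptions.

**Theorem 4.** *Unless $\mathrm P=\mathrm{NP}$, none of the following tasks can be solved in polynomial time, even for binary followers.*

1. *For a fixed rational $\sigma_0>0$ and instances as in Theorem 2 with $\sigma=\sigma_0$ and Γ part of the input, find $x\in X$ with $\Phi(x)\le(1+\sigma_0)\mathrm{OPT}$.*
2. *For instances as in Theorem 2 with $\Delta=d$ and Γ part of the input, find $x\in X$ whose value is within any finite factor of $\mathrm{OPT}$.*
3. *For a fixed $\rho>1$, solve the task in Theorem 1 with any finite $\alpha,\beta$ if Assumption 2 is weakened to $\Delta\le\rho d$.*
4. *For fixed $\alpha<1.36$ and $\beta<3/2$, find a binary $x$ satisfying (4) if the follower has two knapsack constraints, even for $\Delta=0$.*

*Proof. Parts 1 and 2.* Let $z_1,\dots,z_m$ be a Partition instance with positive entries, $m\ge2$, and sum $2Z$. Put

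$$M=2Z+1,\qquad\Gamma=m-1,\qquad B=Z,\qquad C=mM-Z-1 .$$

Create $m$ items with weights $M-z_i$ and costs $z_i$. Add $m$ items with weight $M$ and cost $Z+1$, which the leader cannot afford. All items have the same worst-case profit $\bar a$ and the same deviation $\bar\Delta$.

For $x\in X$, the $m$ lightest survivors weigh $mM-2Z+v^\top x$. They fit unless $v^\top x=Z$. Hence, $\Phi(x)\le(m-1)\bar a$ if $v^\top x=Z$, and $\Phi(x)\ge m\bar a+\bar\Delta$ otherwise.

For Part 1, choose positive integers with $\bar\Delta=\sigma_0m\bar a$. For Part 2, choose $\bar a=0$ and $\bar\Delta=1$. In both cases, on a yes-instance, every $x$ with the required guarantee satisfies $v^\top x=Z$. This decides Partition.

*Part 3.* Given $2m$ positive integers $z_i$ with sum $2Z$, it is NP-complete to decide whether $m$ of them sum to $Z$ (Garey and Johnson 1979). We may assume $m\ge2$ and $(m+1)/(m-1)\le\rho$. Put

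$$M=2mZ,\quad w_i=M+z_i,\quad C=mM+Z,\quad\Gamma=m-1,\quad d_i=(m-1)w_i,\quad\Delta_i=C-1 .$$

Then $d\le\Delta\le\rho d$, and at most $m$ items fit. Fewer than $m$ items give $f(y)\le0$. Exactly $m$ items give $f(y)=(m-1)(w^\top y-C+1)$. Thus, $\Phi(0)>0$ if and only if we have a yes-instance. The task in Theorem 1 for the point $(0,0)$ decides whether $(0,0)\in\mathcal E$, that is, whether $\Phi(0)=0$.

*Part 4.* We vary the reduction in Theorem 1 of Chen et al. (2022). Take a graph on $[m]$. Create an item with label $z=4^i$ for each vertex $i$ and an item with label $z=-4^i-4^k$ for each edge $ik$. With $M=4^{m+1}$, an item has the weights $(M+z,M-z)$, profit one, and cost one. The capacities are $(3M,3M)$.

At most three items fit, and three fit if and only if their labels sum to zero. Comparing digits in base four shows that this happens exactly for an edge together with its endpoints. Thus, $\Phi(x)<3$ if and only if $x$ meets all these triples. An interdicted edge can be replaced with one of its endpoints. Hence, (4) with $T=2$ yields an $\alpha$-approximate minimum vertex cover. Computing one is NP-hard for $\alpha<1.36$ (Dinur and Safra 2005). $\square$

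## 6. CONCLUSION

For a Γ-robust follower with one knapsack constraint and non-negative profits, the exact reformulation by interdiction cuts can be supplemented with cuts that approximate $\mathcal E$ within $1+\varepsilon$. They can be separated in polynomial time for fixed $\varepsilon$. For one exactly enforced budget, unrestricted Γ, and fixed rational $\sigma>0$, the infimum of the polynomial-time approximation ratios is $1+\sigma$ unless $\mathrm P=\mathrm{NP}$.

Three questions remain open.

1. The degree of our running times grows quickly with $1/\varepsilon$, and we make no claim about practical performance. Can a practical subfamily of these cuts be identified?
2. We only treat uncertain profits. Do Theorems 1 and 2 have analogs for uncertain weights?
3. Theorem 2 allows one budget. What is the best ratio if several budgets must be met exactly?

## REFERENCES

- Beck, J. and T. Fiala (1981). "'Integer-making' theorems." In: *Discrete Applied Mathematics* 3.1, pp. 1–8.
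- Beck, Y. (2026). *Exact and Heuristic Methods for Γ-Robust Min-Max Problems.* arXiv:2608.17876.
- Beck, Y., I. Ljubić, and M. Schmidt (2023). "Exact methods for discrete Γ-robust interdiction problems with an application to the bilevel knapsack problem." In: *Mathematical Programming Computation* 15.4, pp. 733–782. Numbering refers to the version of April 21, 2023.
- Beck, Y., I. Ljubić, and M. Schmidt (2026). "Heuristic Methods for Γ-Robust Mixed-Integer Linear Bilevel Problems." In: *INFORMS Journal on Computing* 38.1, pp. 189–206.
- Berger, A., V. Bonifaci, F. Grandoni, and G. Schäfer (2011). "Budgeted matching and budgeted matroid intersection via the gasoline puzzle." In: *Mathematical Programming* 128, pp. 355–372.
- Bertsimas, D. and M. Sim (2003). "Robust discrete optimization and network flows." In: *Mathematical Programming* 98, pp. 49–71.
- Caprara, A., M. Carvalho, A. Lodi, and G. J. Woeginger (2014). "A Study on the Computational Complexity of the Bilevel Knapsack Problem." In: *SIAM Journal on Optimization* 24, pp. 823–838.
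- Carr, R. and S. Vempala (2002). "Randomized metarounding." In: *Random Structures & Algorithms* 20.3, pp. 343–352.
- Chen, L., X. Wu, and G. Zhang (2022). *Approximation Algorithms for Interdiction Problem with Packing Constraints.* arXiv:2204.11106.
- Dinur, I. and S. Safra (2005). "On the hardness of approximating minimum vertex cover." In: *Annals of Mathematics* 162.1, pp. 439–485.
- Fischetti, M., I. Ljubić, M. Monaci, and M. Sinnl (2019). "Interdiction Games and Monotonicity, with Application to Knapsack Problems." In: *INFORMS Journal on Computing* 31.2, pp. 390–410.
- Frieze, A. M. and M. R. B. Clarke (1984). "Approximation algorithms for the m-dimensional 0–1 knapsack problem: Worst-case and probabilistic analyses." In: *European Journal of Operational Research* 15.1, pp. 100–109.
- Garey, M. R. and D. S. Johnson (1979). *Computers and Intractability.* W. H. Freeman.
- Goetzmann, K.-S., S. Stiller, and C. Telha (2012). "Optimization over Integers with Robustness in Cost and Few Constraints." In: *Approximation and Online Algorithms.* WAOA 2011. Springer, pp. 89–101.
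- Grötschel, M., L. Lovász, and A. Schrijver (1988). *Geometric Algorithms and Combinatorial Optimization.* Springer.
- Lee, T. and C. Kwon (2014). "A short note on the robust combinatorial optimization problems with cardinality constrained uncertainty." In: *4OR* 12, pp. 373–378.
- Weninger, N. (2026). *A simple (2+ε)-approximation for knapsack interdiction.* arXiv:2604.21877.

## APPENDIX A. OMITTED PROOFS

*Proof of Lemma 1.* We have

$$f_\theta(y)=d^\top y-\sum_i(\Delta_iy_i-\theta)^+-\Gamma\theta .$$

This function of $\theta$ is concave. Its slope is at least one to the left of $\theta(y)$ and at most zero to the right. At $\theta(y)$, the subtracted terms add up to the sum of the Γ largest values $\Delta_iy_i$. This proves the first claim.

Part 1 follows from the slope bound, concavity, and $f_0(y)=a^\top y\ge0$. Part 2 holds because $f_\theta(y)+\Gamma\theta$ is non-decreasing in $\theta$. $\square$

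*Proof of Proposition 1.* For binary $x$, the right-hand side of (3) equals $f_\theta(y)$, where $y_i=\hat y_i(1-x_i)$. These vectors $y$ range over $Y(x)$. By Lemma 1, the largest right-hand side is $\Phi(x)$.

For $x\in[0,1]^n$, the data of (2) satisfy $\hat z_i\ge(\Delta_i\hat y_i-\hat\theta)^+(1-x_i)$. Thus, (3) with $\theta=\hat\theta$ dominates (2). For binary $\hat y$ and $\theta\in\{0,\Delta_1,\dots,\Delta_n\}$, the coefficients in (3) are $(d_i-(\Delta_i-\theta)^+)\hat y_i$. These are the multi-follower cuts. $\square$

*Proof of Proposition 2.* In both examples, $u=\mathbf 1$. The lifted cuts of Beck, Ljubić, and Schmidt (2023) require two items such that one is no heavier than the other and has a strictly larger worst-case or modified profit. Neither example has such a pair. Their dominance inequalities have the form $x_k\le x_i$ and require $w_i\le w_k$ and $d_i\ge d_k$. They hold in the first example because all entries of $x^*$ are equal, and there are none in the second. By Proposition 1, it remains to check (3).

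*Part 1.* Let $n=2m$, $w=d=\Delta=\mathbf 1$, $C=m$, and $\Gamma=m-1$. Take $x^*=\mathbf 1/m$ and $\eta^*=0$. The right-hand side of (3) is at most

$$m\min\{1,\theta\}(1-1/m)-(m-1)\theta\le0 .$$

On the other hand, $\Phi(x)=0$ requires at least $m+1$ interdictions. Since the entries of $x^*$ sum to two, $(\alpha x^*,0)\in\mathcal E$ implies $\alpha\ge(m+1)/2>n/4$.

*Part 2.* Let $d_i=2^i$, $\Delta=0$, $\Gamma=1$, $w_i=n+i$, and $C=2n$. Every single item fits, but no two do. The point with $x_i^*=1-2^{-i}$ and $\eta^*=1$ therefore satisfies (3). For binary $x$, we have

$$\Phi(x)=\max_i2^i(1-x_i)\ge\sum_{i=1}^n2^{i-1}(1-x_i).$$

Hence, $\eta\ge\sum_i2^{i-1}(1-x_i)$ is valid for $\mathcal E$. Its right-hand side equals $n/2$ at $x^*$. $\square$
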